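# Greedy Linear Bandits Fail Almost Surely on Curved Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a curved action set, the greedy least-squares algorithm for linear bandits moves its action after every observation, so estimation noise supplies some exploration. We show that this exploration is never enough. In every dimension, with Gaussian noise and from every initialization, greedy has linear regret with probability one for almost every parameter at which the action set is curved. The result covers ellipsoids, $\ell_p$ balls with $1<p<\infty$, and all smooth bodies of positive curvature. Earlier failure theorems for greedy learning give only a positive probability of failure. We also prove a finite-time bound on the Euclidean ball: after a warm start of size $n$, the Bayesian regret stays of order $1/n$ in every later round.

**Key words:** Linear bandits, Greedy algorithm, Incomplete learning, Least squares, Regret lower bounds

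## 1. Introduction

The greedy algorithm fits a reward model by least squares and takes the action that the fitted model prefers. It is the default in applications where deliberate experimentation is costly or unwelcome, and it is well known that it can fail. The standard failure theorems exhibit an unlucky start, of positive probability, that traps the algorithm at a suboptimal action. They say nothing about the remaining runs. With finitely many actions those runs can succeed, and a good warm start makes failure rare.

For a curved action set, such as a ball, the picture is less clear. The greedy action now depends smoothly on the estimate, so it keeps moving, and its movements generate information. Suppose the information about the directions orthogonal to the current action is $\lambda$. The action is then uncertain at scale $\lambda^{-1/2}$. If it kept fluctuating at this scale for $t$ rounds, it would collect information $t/\lambda$. The balance $\lambda\approx\sqrt t$ would give the optimal $\sqrt T$ regret. Randomized exploration does attain this rate on such sets (Abeille et al. 2025), and under full information curvature makes the greedy rule very effective (Huang et al. 2017).

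Can greedy learn on a curved action set, at least with positive probability after a good warm start? To our knowledge this question has been open, even for the ball. We answer it in the negative. The contributions and organization of the paper are as follows.

1. We prove that greedy fails with probability one (Theorem 1 in Sec. 4). The smallest eigenvalue of the design matrix stays bounded, and the regret per round converges to a strictly positive limit. This holds in every dimension and from every initialization, for almost every parameter at which the action set is curved.

2. We show that neither qualification can be dropped (Remarks 2 and 3). Exceptional parameters exist, and at a vertex of the action set greedy can succeed with probability close to one.

3. We quantify the failure on the ball (Theorem 2 in Sec. 5). In fixed dimension, running greedy after a warm start has the same order of regret as never updating the estimate again.

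## 2. Related Works

We review two lines of research and then the tools used in our proofs.

**Failure of greedy learning.** Lai and Robbins (1982) showed that iterated least squares is inconsistent with positive probability in a control problem with a scalar input. Related results for scalar actions are due to Harrison et al. (2012), den Boer and Zwart (2014), and Keskin and Zeevi (2018). Banihashem et al. (2023) bound the failure probability from below in multi-armed bandits.

The closest general result is that of Slivkins et al. (2025). They characterize the finite reward structures on which greedy fails with positive probability, and they treat infinite structures under margin conditions. A curved set has no margin, since an arbitrarily small change of the estimate changes the action. Our theorem covers this case in every dimension, and its conclusion holds with probability one.

**Exploration that comes for free.** Greedy succeeds when contexts are diverse (Qiang and Bayati 2016, Kannan et al. 2018, Bastani et al. 2021) or when the unknown parameter is scalar (Mersereau et al. 2009). On a fixed smooth, strongly convex action set, $\sqrt T$ regret is attained by alternating forced exploration with greedy phases (Rusmevichientong and Tsitsiklis 2010), and by randomized exploration without inflated variance (Abeille et al. 2025). Banerjee et al. (2023) show that rate-optimal algorithms on curved sets must collect information of order $\sqrt T$ in every direction.

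**Techniques.** We pass from a Gaussian prior to almost every parameter by Bayesian embedding (Sternby 1977, Kumar 1990). Fractional powers are the classical Lyapunov functions for multiplicative noise (Khasminskii 2012), and we use standard spectral perturbation formulas (Kato 1976, Bhatia 1997). Our last step combines a uniform escape probability with a zero-one law, in the manner of Pemantle (1990). The new ingredient is a contraction estimate that is uniform over design matrices whose eigenvalues have arbitrarily different scales.

## 3. Models and Assumptions

Let $\mathcal A\subset\mathbb R^d$ be compact, with $d\ge2$. In round $t=0,1,\dots$ the learner chooses $a_t\in\mathcal A$ and observes $y_t=a_t^\top\theta^*+\eta_t$.

**Assumption 1 (Gaussian noise).** The $\eta_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

The greedy algorithm starts from an arbitrary $\theta_0\in\mathbb R^d$ and $V_0\succ0$, and sets
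$$
a_t\in\arg\max_{a\in\mathcal A}a^\top\theta_t,\qquad V_{t+1}=V_t+a_ta_t^\top,\qquad \theta_{t+1}=\theta_t+V_{t+1}^{-1}a_t\,(y_t-a_t^\top\theta_t).\tag{1}
$$
Ties are broken by any measurable function of the history. This is recursive least squares, and $(\theta_0,V_0)$ may represent a ridge penalty, a prior or historical data.

Let $h(\theta)=\max_{a\in\mathcal A}a^\top\theta$ be the support function. The regret in round $t$ is $\Delta_t=h(\theta^*)-a_t^\top\theta^*$, and the cumulative regret is $R_T=\sum_{t<T}\Delta_t$. We write $|\cdot|$ for the Euclidean norm, $[k]=\{1,\dots,k\}$, and $\ell_t=a_t^\top V_t^{-1}a_t$.

### 3.1. Curved action sets

Where $h$ is differentiable, the optimal action is unique and equals $a(\theta)=\nabla h(\theta)$. Homogeneity gives $\nabla^2h(\theta)\theta=0$, so the Hessian has rank at most $d-1$.

**Definition 1 (curvature).** The set $\mathcal A$ is *curved at* $\theta$ if $h$ is $C^4$ near $\theta$ and $\nabla^2h(\theta)$ has rank $d-1$.

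In words, the optimal action responds smoothly and to first order to every rotation of $\theta$. The condition is local, and $\mathcal A$ need not be convex.

**Example 1 (smooth bodies).** An ellipsoid is curved at every $\theta\neq0$. So is any convex body with a smooth boundary of positive Gauss curvature.

**Example 2 ($\ell_p$ balls).** For $1<p<\infty$, the unit $\ell_p$ ball is curved at every $\theta$ with no zero coordinate.

## 4. Almost sure failure of the greedy algorithm

### 4.1. A Bayesian reformulation

Let $\mathbb P$ be the law of the process when $\theta^*\sim N(\theta_0,\sigma^2V_0^{-1})$, and let $\mathcal F_t$ be generated by $y_0,\dots,y_{t-1}$. This prior has a positive density. By Fubini's theorem, a $\mathbb P$-null event therefore has probability zero for Lebesgue-almost every fixed $\theta^*$.

**Lemma 1.** *Under $\mathbb P$ the following hold almost surely.*

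1. *The innovations $\zeta_t=(y_t-a_t^\top\theta_t)/(\sigma\sqrt{1+\ell_t})$ are independent standard normal variables, and they generate the filtration.*
2. *The limits $\theta_\infty=\lim\theta_t$ and $S=\lim V_t^{-1}$ exist. Given $\mathcal F_\infty$, the law of $\theta^*$ is $N(\theta_\infty,\sigma^2S)$.*
3. *$\sum_t|V_{t+1}^{-1}a_t|^2\le\operatorname{tr}V_0^{-1}$, and $t\ell_t\le2d$ for infinitely many $t$.*
4. *$\Delta_t\to h(\theta^*)-h(\theta_\infty)$.*

The proof is in Appendix A. Lemma 1 holds for any compact action set. It leaves open whether the limiting regret is zero.

### 4.2. The main theorem

**Theorem 1.** *Fix $\mathcal A$, $\sigma$, $\theta_0$ and $V_0$. For Lebesgue-almost every $\theta^*$ at which $\mathcal A$ is curved, the following hold with probability one:*

1. ***(Information).*** *$\sup_t\lambda_{\min}(V_t)<\infty$, and $\theta_t$ converges to a limit different from $\theta^*$.*
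2. ***(Regret).*** *$\Delta_t$ and $R_T/T$ converge to a common limit that is strictly positive.*

For the sets of Examples 1 and 2, the conclusion thus holds for almost every $\theta^*\in\mathbb R^d$.

**Remark 1.** The theorem also covers a random warm start. Suppose a fixed number of rounds is played by any rule, and greedy then starts from the resulting least-squares estimate and invertible design matrix. The laws of the initial data under different parameters are mutually absolutely continuous. We may therefore apply Theorem 1 to each realization of these data and use Fubini's theorem.

**Remark 2.** The null set cannot be removed. On the unit ball with $V_0=I$ and $\theta_0\ne0$, all actions lie on the line through $\theta_0$, and greedy succeeds if $\theta^*$ lies on that line.

**Remark 3.** Curvature cannot be removed either. Suppose one action $a^*$ is the unique maximizer throughout an open ball that is centered at $\theta^*$ and contains $\theta_0$. Let $V_0=nI$. As long as only $a^*$ has been played,
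$$|\theta_t-\theta^*|\le|\theta_0-\theta^*|+\frac{|a^*|\,|\eta_0+\dots+\eta_{t-1}|}{n+t|a^*|^2}.$$
By the strong law of large numbers, greedy has zero regret with probability tending to one as $n\to\infty$.

The mechanism behind Theorem 1 is easiest to see on the ball. There (1) reads $\theta_{t+1}=(I+\xi_tV_{t+1}^{-1})\theta_t$ for a conditionally centered scalar $\xi_t$. The noise multiplies each eigen-coordinate of the estimate by $1+\xi_t/\lambda_i$, and such products tend to shrink. Meanwhile the top eigenvector of $V_t$ turns toward the action. Both effects align the action with the direction that is already known best.

We next outline the proof, which is given in full in Appendix B. There are two obstacles. First, the eigenvectors rotate and transfer mass between coordinates. Second, on a general set the slowly decaying coordinates feed the rapidly decaying ones, which then have heavy-tailed bursts of the kind studied by Kesten (1973).

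We group the eigenvalues into blocks in a metric that moves with the estimate, and control all blocks with one potential. This shows that once a scale-free measure $Z_t$ of exploration is small, exploration dies out with probability at least $1/2$. The same estimate, applied after shifting the innovations by $O(t^{-1/2})$, shows that $Z_t$ has infinitely many chances to become small. A zero-one law completes the argument.

## 5. The regret of greedy after a warm start

Theorem 1 does not give the size of the limiting regret. On the ball we determine how it depends on the initial information.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal A$ be the unit ball, let $|\theta_0|=1$, and let $nI\preceq V_0\preceq\kappa nI$ with $n\ge C(1+\sigma^2d)$. Then under $\mathbb P$, for every $t\geq 0$,*
$$
\frac{c\,\sigma^2}{\kappa d\,n}\le\mathbb E\Delta_t\le\frac{\sigma^2d}{2n}.
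$$

The upper bound also holds for the policy that plays $a_0$ forever. For fixed $d$ and $\kappa$, continued updating therefore gains at most a constant factor. In this range of $n$, greedy has Bayesian regret $O(\sqrt T)$ only if $n=\Omega(\sqrt T)$. The proof is in Appendix C.

## 6. Conclusions

On curved action sets, greedy least squares collects only finite information in some direction and almost surely has linear regret. Two extensions remain open. Our proof uses Gaussian noise through the Bayesian embedding. It also does not cover sets for which $\nabla^2h$ has rank strictly between $0$ and $d-1$, as happens for polynomial rewards over a low-dimensional domain.

# Appendix: additional proofs

## A. Proof of Lemma 1

The action $a_t$ is $\mathcal F_t$-measurable. By Gaussian conjugacy, given $\mathcal F_t$ we have $\theta^*\sim N(\theta_t,\sigma^2V_t^{-1})$ and $y_t\sim N(a_t^\top\theta_t,\sigma^2(1+\ell_t))$. This gives the first claim.

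The sequence $\theta_t$ is an $L^2$-bounded martingale, and $V_t^{-1}$ decreases. Passing to the limit in conditional characteristic functions gives the second claim.

The Sherman–Morrison formula gives
$$V_t^{-1}-V_{t+1}^{-1}=(1+\ell_t)V_{t+1}^{-1}a_ta_t^\top V_{t+1}^{-1}.$$
Summing traces proves the inequality in the third claim. Moreover,
$$\sum_{t<T}\log(1+\ell_t)=\log\frac{\det V_T}{\det V_0}\le d\log T+O(1),$$
so $\ell_t>2d/t$ cannot hold for all large $t$.

The third claim implies $Sa_t\to0$, and the second implies that $\theta^*-\theta_\infty$ lies in the range of $S$. Hence $a_t^\top\theta^*=a_t^\top\theta_\infty+o(1)=h(\theta_t)+o(1)$. This proves the fourth claim. $\square$

## B. Proof of Theorem 1

Let $\Theta$ be the open set of parameters at which $\mathcal A$ is curved and $h\ne0$. The Hessian of a $C^2$ function vanishes almost everywhere on its zero set, so $\Theta$ contains almost every curved parameter. The main work is the following statement.

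**Proposition 1.** $\mathbb P\big(\lambda_{\min}(V_t)\to\infty\text{ and }\theta_\infty\in\Theta\big)=0$.

### B.1. Localization

Fix $\theta^\circ\in\Theta$. Put $a^\circ=a(\theta^\circ)$ and $F=\exp(h-h(\theta^\circ))$. On $\Theta$,
$$\nabla F=Fa,\qquad G:=\nabla^2F=F\,(\nabla^2h+aa^\top)\succ0,$$
because $\nabla^2h(\theta)$ has kernel $\mathbb R\theta$ and $a(\theta)^\top\theta=h(\theta)\neq0$. The algorithm is equivariant under linear changes of coordinates, so we may assume $G(\theta^\circ)=I$.

Fix a closed ball $\mathcal B\subset\Theta$ about $\theta^\circ$ on which $1/2\le F\le2$ and $I/2\preceq G\preceq2I$. Constants $c,C$, with or without subscripts, and those in $O(\cdot)$ depend only on $d$, $\sigma$ and $F|_{\mathcal B}$. We take $\varepsilon>0$ sufficiently small in terms of the same quantities. Set
$$\gamma=0.99,\qquad\chi=1/(3000d).$$

For a state $(V,\theta)$ with $\theta\in\mathcal B$, let $\lambda_1\le\dots\le\lambda_d$ solve $Vv_i=\lambda_iG(\theta)v_i$. The $v_i$ are $G(\theta)$-orthonormal and chosen measurably. Define
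$$x_i=v_i^\top\nabla F(\theta),\qquad w_i=(v_i^\top a(\theta))^2=x_i^2/F^2,\qquad N_I=\sum_{i\in I}x_i^2/\lambda_i .$$
An argument $t$ refers to the state $(V_t,\theta_t)$. Note that $N_{[d]}(t)=F(\theta_t)^2\ell_t$.

We split round $t$ into two steps.

- The *design step* follows $V_t+\alpha a_ta_t^\top$ for $0\le\alpha\le1$, with $\theta_t$ fixed. It ends at the *intermediate state* $(V_{t+1},\theta_t)$.
- The *estimate step* is $\theta_{t+1}=\theta_t+\xi_tg_t$, where $g_t=V_{t+1}^{-1}\nabla F(\theta_t)$, $\xi_t=\sigma_t\zeta_t$ and $\sigma_t=\sigma\sqrt{1+\ell_t}/F(\theta_t)$.

At the intermediate state, $|g_t|^2$ is within a factor of two of $\sum_ix_i^2/\lambda_i^2$.

**Lemma 2.** *Let $\Lambda_k=\sum_{i\le k}\log\lambda_i$. When $\theta_t,\theta_{t+1}\in\mathcal B$, the design step increases $\Lambda_k$ by at most $4N_{[k]}(t)$. The estimate step increases it by at most an $\mathcal F_{t+1}$-measurable variable $X_{k,t}$. The series $\sum_tX_{k,t}$ converges almost surely on the event that $\theta_t\in\mathcal B$ eventually.*

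*Proof.* For every $d\times k$ matrix $\Omega$ of rank $k$, interlacing gives
$$e^{\Lambda_k}\le\det(\Omega^\top V\Omega)/\det(\Omega^\top G\Omega),$$
with equality at $\Omega=(v_1,\dots,v_k)$. Using the eigenvectors at $(V_t,\theta_t)$, the increase in the design step is at most $\log(1+\sum_{i\le k}w_i/\lambda_i)\le4N_{[k]}(t)$.

Using the eigenvectors at the intermediate state, the increase in the estimate step is at most $X_{k,t}:=-\log\det(\Omega^\top G(\theta_{t+1})\Omega)$. We set $X_{k,t}=0$ if either estimate is outside $\mathcal B$. By Taylor's theorem, $X_{k,t}$ equals $\xi_t$ times an $\mathcal F_t$-measurable coefficient of size $O(|g_t|)$, plus $O(\xi_t^2|g_t|^2)$.

Over the times with $\theta_t\in\mathcal B$, both $\sigma_t$ and $\sum_t|g_t|^2$ have deterministic bounds, by Lemma 1. The linear terms thus form an $L^2$-bounded martingale, and the quadratic terms have a finite expected sum. $\square$

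Fix an integer $t_0\ge2$. For $t\ge t_0$, let $\mathcal R_t\in\mathcal F_t$ be the event that for all $s\in[t_0,t]$ and all $k$,
$$
|\theta_s-\theta^\circ|\le\varepsilon,\quad \Big\|\frac{V_s}s-a^\circ a^{\circ\top}\Big\|\le\varepsilon,\quad \lambda_{\min}(V_s)\ge\frac1\varepsilon,\quad|\zeta_{s-1}|\le\log s,\quad\Big|\sum_{j=t_0}^{s-1}X_{k,j}\Big|\le\varepsilon .
$$
Define
$$\mathcal L=\bigcap_{t\geq t_0}\mathcal R_t\cap\{\lambda_{\min}(V_t)\to\infty\}.$$

If $\theta_\infty\in\Theta$, then $V_t/t\to a(\theta_\infty)a(\theta_\infty)^\top$. Suppose that $\lambda_{\min}(V_t)\to\infty$ and that $\theta_\infty$ lies in a small enough open neighborhood of $\theta^\circ$. By Lemma 2 and the Borel–Cantelli lemma, $\mathcal L$ then holds almost surely for some $t_0$. Countably many such neighborhoods cover $\Theta$. To prove Proposition 1, it therefore suffices to show that $\mathbb P(\mathcal L)=0$.

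On $\mathcal R_t$ we have $\sigma_t\in[\sigma/2,2\sigma]$. For large $t$, throughout the design step,
$$\lambda_d/t=|a^\circ|^2+O(\varepsilon),\qquad w_d=|a^\circ|^2+O(\varepsilon),\qquad\lambda_{d-1}/t=O(\varepsilon).$$
Since $a^\circ\neq0$, this gives
$$\lambda_d\ge ct,\qquad\lambda_{d-1}\le\lambda_d/2,\qquad w_d/\lambda_d\ge0.9/t.\tag{2}$$

### B.2. Analysis of one round

Call a set $I$ of consecutive indices *separated* if its eigenvalues differ from all the others by a factor of at least $e^\chi$.

**Lemma 3 (design step).** *Assume (2). Let $I\subset[d-1]$ and $J=[k]$, possibly empty, be separated throughout the design step. Suppose every index below $I$ belongs to $J$. Then*
$$N_I(V_{t+1},\theta_t)\le N_I(t)\exp\big(2C_1N_J(t)-1.8/t\big).$$

*Proof.* Apply the Daleckii–Krein formula (Bhatia 1997, Theorem V.3.3) to $G^{-1/2}VG^{-1/2}$. For $f$ smooth near the spectrum, it gives
$$\frac{d}{d\alpha}\sum_if(\lambda_i)w_i=\sum_{i,j}w_iw_j\,f[\lambda_i,\lambda_j],\tag{3}$$
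where $f[\cdot,\cdot]$ is the divided difference. Take $f(\lambda)=1/\lambda$ near the eigenvalues in $I$ and $f=0$ near the others. Then
$$\frac{dN_I}{d\alpha}=-\frac{N_I^2}{F^2}+2\sum_{i\in I}\frac{x_i^2}{\lambda_i}\sum_{j\notin I}\frac{w_j}{\lambda_i-\lambda_j}.$$
The same identity for $J$ shows that $N_J$ is nonincreasing in $\alpha$.

In the inner sum, indices above $I$ contribute nonpositive terms, and $j=d$ contributes at most $-0.9/t$. By separation, indices below $I$ contribute at most $C_1N_J(t)$. Integrating over $\alpha$ proves the lemma. $\square$

For the estimate step, fix $V$ and write
$$g=V^{-1}\nabla F(\theta),\qquad B=V^{-1/2}G(\theta)V^{-1/2},\qquad p=V^{-1/2}\nabla F(\theta).$$
The vectors $V^{1/2}v_i/\sqrt{\lambda_i}$ form an orthonormal eigenbasis of $B$, with eigenvalues $1/\lambda_i$. In this basis $p$ has coordinates $x_i/\sqrt{\lambda_i}$. Thus $N_I=|p_I|^2$, where $p_I=P_Ip$ and $P_I$ is the spectral projector of $B$ for $I$. An argument $\xi$ indicates that $\theta$ is replaced by $\theta+\xi g$. Put
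$$\omega(\lambda)=\max_j|x_j|\min\{1,\lambda/\lambda_j\}.$$

**Lemma 4 (estimate step).** *Let $|\theta-\theta^\circ|\le\varepsilon$, let $I$ be separated, and let $|\xi||g|\le c$. Then*
$$p_I(\xi)=p_I+\xi Bp_I+\xi\nu_I+e_I(\xi),$$
*where $\nu_I$ does not depend on $\xi$, and*
$$|\nu_I|\le C|g|\max_{i\in I}\frac{\omega(\lambda_i)}{\sqrt{\lambda_i}},\qquad|e_I(\xi)|\le C\xi^2|g|^2\max_{i\in I}\frac1{\sqrt{\lambda_i}}.$$

*Proof.* Split $I$ wherever consecutive eigenvalues have ratio at least $e^\chi$. It suffices to treat each piece and add the results. We may thus assume that the eigenvalues in $I$ are within a constant factor of a number $\lambda$.

By separation, there is a circle $\Gamma$ of length $O(1/\lambda)$ that encloses exactly the points $1/\lambda_i$, $i\in I$, and satisfies
$$|z-1/\lambda_j|\ge c\max\{1/\lambda,1/\lambda_j\}\qquad\text{for all }z\in\Gamma\text{ and all }j.$$
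On $\Gamma$, the resolvent $Q=(z-B)^{-1}$ therefore obeys
$$\|QB^{1/2}\|\le C\sqrt\lambda,\qquad\|B^{1/2}QB^{1/2}\|\le C,\qquad|B^{1/2}Qp|\le C\omega(\lambda)\le C.\tag{4}$$

The matrix $G^{1/2}V^{-1/2}$ is an orthogonal matrix times $B^{1/2}$. Taylor's theorem for $G$ and $\nabla F$ consequently gives
$$B(\xi)=B+B^{1/2}EB^{1/2},\qquad p(\xi)=p+\xi Bp+B^{1/2}q .$$
Here $E=\xi E_1+O(\xi^2|g|^2)$, $\|E_1\|\le C|g|$ and $|q|\le C\xi^2|g|^2$. Each eigenvalue of $B$ changes by a relative amount of at most $\|E\|$, so $\Gamma$ still encloses the same indices. Expanding the resolvent,
$$P_I(\xi)-P_I=\frac1{2\pi i}\oint_\Gamma QB^{1/2}E\,\big(\mathrm{Id}-B^{1/2}QB^{1/2}E\big)^{-1}B^{1/2}Q\,dz .$$

Define
$$\nu_I=\frac1{2\pi i}\oint_\Gamma QB^{1/2}E_1B^{1/2}Qp\,dz .$$
Its bound follows from (4). Since $|B^{1/2}p|\le C|g|$, we also have $|B^{1/2}Q(p(\xi)-p)|\le C|\xi||g|$. Using (4) again,
$$(P_I(\xi)-P_I)\,p(\xi)=\xi\nu_I+O(\xi^2|g|^2/\sqrt\lambda).$$
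Finally, $P_Ip(\xi)=p_I+\xi Bp_I+O(\xi^2|g|^2/\sqrt\lambda)$. Adding the last two expressions proves the lemma. $\square$

**Lemma 5 (fractional moments).** *Let $f(y)=(\rho^2+|y|^2)^{\gamma/2}$ with $\rho>0$. Let $\xi$ be normal with mean $-m\in[-1,0]$ and standard deviation in $[\sigma/2,2\sigma]$. Let $y$ lie in a spectral subspace of a symmetric matrix $B$ with eigenvalues in $[0,\mu]$, where $\mu\le c$. Then for every vector $\nu$,*
$$\mathbb Ef(y+\xi By+\xi\nu)\le(1+C\mu^2)f(y)+C\rho^{\gamma-1}\big(m|\nu|+\min\{|\nu|,|\nu|^2/\rho\}\big).$$
*If those eigenvalues lie in $[e^{-0.001}\mu,\mu]$, the term $(1+C\mu^2)f(y)$ can be replaced by*
$$\big(1-c(\mu^2+m\mu)\big)f(y)+C(\mu^2+m\mu)\rho^\gamma .$$

*Proof.* The function $f$ is $\rho^{\gamma-1}$-Lipschitz, so the case $|\nu|>\rho$ follows from the case $\nu=0$. Assume $|\nu|\le\rho$, and put $r^2=\rho^2+|y|^2$.

For every increment $X$, the error of the second-order expansion of $f$ at $y$ is at most $C|X|^3r^{\gamma-3}$. For $|X|\le r/2$ this is Taylor's theorem. For $|X|>r/2$, each term separately obeys the bound. With $X=\xi(By+\nu)$, the expected error is at most $C\mu^3r^\gamma+C|\nu|^2r^{\gamma-2}$.

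The expected first-order term is at most $-m\gamma r^{\gamma-2}y^\top By+m\rho^{\gamma-1}|\nu|$. The expected second-order term is at most
$$\frac{\gamma\,\mathbb E\xi^2}2\,r^{\gamma-2}\Big(|By|^2-(2-\gamma)\frac{(y^\top By)^2}{r^2}\Big)+Cr^{\gamma-2}\big(\mu r|\nu|+|\nu|^2\big).\tag{5}$$
The first claim follows, because $y^\top By\ge0$ and $r\ge\rho$.

For the second claim, note that $(2-\gamma)e^{-0.002}>1.007$. Substituting $|y|^2=r^2-\rho^2$ bounds the first term of (5) by $-c\mu^2r^\gamma+C\mu^2\rho^\gamma$. Similarly,
$$-m\gamma r^{\gamma-2}y^\top By\le-cm\mu(r^\gamma-\rho^\gamma).$$
The cross term in (5) is at most $(c/4)\mu^2r^\gamma+C|\nu|^2r^{\gamma-2}$. The error $C\mu^3r^\gamma$ is absorbed because $\mu$ is small. $\square$

### B.3. Analysis of the rounds from $T$ to $KT$

We measure exploration at time $t$ by
$$Z_t=t\sum_{i<d}\frac{x_i^2}{\lambda_i+t^{1/4}} .$$
For an integer $K\ge2$, set $U(T,K)=0$ outside $\mathcal R_{KT}$. On $\mathcal R_{KT}$, define $U(T,K)\geq 0$ by
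$$U(T,K)^2=\max\Big\{K^{0.8}Z_{KT},\ \frac1K\sum_{T\le t<KT}N_{[d-1]}(t)\Big\}.$$
For $\beta\ge0$, let $\mathbb P_\beta$ be the law of the observations when the innovations $\zeta_t$, $T\le t<KT$, are shifted to have mean $-\beta/\sqrt T$.

**Lemma 6.** *There are constants $c_*,C_*$, independent of $K$ and $\beta$, with the following property. For all $T\ge T_1(K,\beta)$ and all $0<u\le c_*\sqrt{(1+\beta)/K}$, on $\mathcal R_T$,*
$$\mathbb P_\beta\big(U(T,K)>u\mid\mathcal F_T\big)\le C_*u^{-\gamma}\big(Z_T^{\gamma/2}+T^{-1/100}\big).$$

*Proof.* We assume $Ku^2\le c(1+\beta)$ and bound the probability that $U>Cu$. Rescaling $u$ then gives the lemma. The symbol $\lesssim$ allows constants that depend on $K$ and $\beta$, but not on $T$ or $u$. Constants written $c,C$ remain independent of all four.

**Step 1: blocks.** At time $T$, cut the list of eigenvalues wherever $\lambda_{i+1}>e^{3\chi}\lambda_i$. Call a piece $I$ a *fast block* if its smallest eigenvalue $\lambda_I$ is at most $\sqrt{KT}$. The fast blocks together form a set $J=[k]$, and $k<d$ by (2). The indices in $[d-1]\setminus J$ form a single *slow block*. Either kind may be absent. The blocks and the numbers $\lambda_I$ stay fixed from now on.

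Let $\phi(\lambda)=\sqrt{(\lambda+T^{1/4})/T}$, and set
$$(W_I,\rho_I)=\begin{cases}\big(\sqrt{\lambda_I}/\phi(\lambda_I),\ \lambda_I^2T^{-31/30}\big),&I\text{ fast},\\ \big(\sqrt T,\ T^{-1/30}\big),&I\text{ slow}.\end{cases}$$
Define
$$M_t=\exp\sum_{s=T}^{t-1}\Big(\frac{0.9}s-C_1N_J(s)\Big),\qquad Y_I(t)=M_tW_I\sqrt{N_I(t)},$$
$$\Phi_t=\sum_I\big(\rho_I^2+Y_I(t)^2\big)^{\gamma/2},\qquad D_t=\sum_{I\text{ fast}}\delta_IY_I(t)^\gamma,\qquad\delta_I=\frac1{\lambda_I^2}+\frac\beta{\lambda_I\sqrt T}.$$

For a small constant $c_1$, let $\tau$ be the first time $t\ge T$ at which one of the following occurs:
$$t=KT,\qquad\mathcal R_t\text{ fails},\qquad\max_IY_I(t)>u,\qquad\sum_{s=T}^tN_J(s)>c_1 .$$

Consider the design step of a round $t<\tau$, or the state at time $\tau$ on $\mathcal R_\tau$. Since $V$ increases and $G=I+O(\varepsilon)$, each eigenvalue is at least $e^{-C\varepsilon}$ times its value at $T$. By Lemma 2, $\Lambda_k$ has grown by at most $4c_1+2\varepsilon$. For small $c_1$ and $\varepsilon$, no eigenvalue has therefore fallen, and no fast eigenvalue has risen, by more than a factor $e^\chi$.

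It follows that all blocks remain separated. The eigenvalues within a fast block have ratio at most $e^{3\chi d}=e^{0.001}$. Also,
$$c(t/T)^{0.9}\le M_t\le CK\qquad\text{for }t\le\tau.$$

**Step 2: size of the nonlinear terms.** Fix $t<\tau$ and work at the intermediate state. The variable $M_{t+1}$ is $\mathcal F_t$-measurable. By Lemma 3, the vector $y_I=M_{t+1}W_Ip_I$ satisfies
$$|y_I|\le Y_I(t)\le u\lesssim1.\tag{6}$$
Hence $|x_j|\lesssim\phi(\lambda_j)$ for every $j<d$. The same bound holds for $j=d$ by (2). Since $\phi(\lambda)$ increases and $\phi(\lambda)/\lambda$ decreases, we obtain $\omega(\lambda)\lesssim\phi(\lambda)$. The definition of $\omega$ also gives $\omega(\lambda)\le C\lambda|g_t|$.

Put $H_t=D_t+1/T\lesssim1$. A fast block contributes $\lesssim\phi(\lambda_I)^2D_t$ to $\sum_jx_j^2/\lambda_j^2$. An eigenvalue $\lambda_j\ge T^{1/4}$ contributes $\lesssim1/(T\lambda_j)$. Splitting into fast indices and the rest gives
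$$|g_t|^2\lesssim T^{-1/2}H_t.\tag{7}$$
Splitting instead at the eigenvalue $T^{1/3}$ gives
$$|g_t|^2\lesssim T^{-2/3}H_t\quad\text{or}\quad|g_t|^2\lesssim T^{-4/3}.\tag{8}$$

On $\mathcal R_{t+1}$ we have $|\xi_t||g_t|\lesssim T^{-1/4}\log T$, so Lemma 4 applies. It yields
$$Y_I(t+1)=|y_I+\xi_tBy_I+\xi_t\nu+e|,$$
where $\nu$ is $\mathcal F_t$-measurable and
$$|\nu|\lesssim|g_t|,\qquad|e|\lesssim\xi_t^2T^{3/8}|g_t|^2\lesssim\xi_t^2T^{-1/8}H_t .$$
For a fast block we have in addition $|\nu|\lesssim\lambda_I|g_t|^2/\phi(\lambda_I)$.

We claim that
$$\min\{|\nu|,|\nu|^2/\rho_I\}\lesssim T^{-1/30}H_t.\tag{9}$$

- For the slow block, $|\nu|^2/\rho_I\lesssim T^{1/30}|g_t|^2$, and (7) applies.
- For a fast block in the first case of (8), the minimum is $\lesssim|g_t|^2\min\{\sqrt{\lambda_IT},\,T^{31/30}/\lambda_I^2\}$. Comparing $\lambda_I$ with $T^{1/5}$ bounds this by $T^{19/30}|g_t|^2\lesssim T^{-1/30}H_t$.
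- For a fast block in the second case, use $\phi^2\ge T^{-3/4}$ and (7). They give $|\nu|^2/\rho_I\lesssim T^{31/30+3/4}|g_t|^4\lesssim T^{-1/20}H_t$.

Under $\mathbb P_\beta$, the conditional mean of $\xi_t$ is $-m$, where $m=\sigma_t\beta/\sqrt T$. The remaining error terms satisfy
$$m|\nu|\lesssim T^{-5/4}+T^{1/4}|g_t|^2\lesssim T^{-1/4}H_t,\qquad\delta_I\rho_I\lesssim T^{-31/30}\le T^{-1/30}H_t.\tag{10}$$

**Step 3: drift of the potential.** Apply Lemma 5 to each block, and handle $e$ by the Lipschitz bound on $f$. For the slow block take $\mu=2/\sqrt{KT}$. For a fast block use the second part of the lemma, with $\mu$ comparable to $1/\lambda_I$ and $\mu\le2\varepsilon$.

We have $\rho_I^{\gamma-1}\le T^{31/3000}$ and $1/30-31/3000>1/50$. Thus (6), (9) and (10) give, for large $T$ and on $\{t<\tau\}$,
$$\mathbb E_\beta\big[\Phi_{t+1}\mathbf 1_{\mathcal R_{t+1}}\mid\mathcal F_t\big]\le\Big(1+\frac C{KT}\Big)\Phi_t-cD_t+T^{-1/50}\Big(D_t+\frac1T\Big).$$
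There are fewer than $KT$ rounds, $\sum_IY_I(T)^2\le CZ_T$, and $\rho_I\lesssim T^{-1/30}$. Iterating the inequality gives, for large $T$,
$$\mathbb E_\beta\Big[\Phi_\tau\mathbf 1_{\mathcal R_\tau}+\sum_{T\le t<\tau}D_t\ \Big|\ \mathcal F_T\Big]\le C\big(Z_T^{\gamma/2}+T^{-1/100}\big).\tag{11}$$

**Step 4: removing the stopping time.** By Markov's inequality, the variable in (11) is at most $u^\gamma$, except on an event of the claimed probability. Suppose it is at most $u^\gamma$ and that $\mathcal R_{KT}$ holds. Then $Y_I(t)\le u$ for all $t\le\tau$.

For a fast block,
$$\frac1{W_I^2\delta_I}=\frac{\lambda_I+T^{1/4}}{T/\lambda_I+\beta\sqrt T}\le\frac{2K}{1+\beta},\qquad\frac1{W_I^2}\le2T^{-3/4}.$$
Consequently, for large $T$,
$$\sum_{t=T}^{\tau}N_J(t)\le\frac{CKu^{2-\gamma}}{1+\beta}\sum_{T\le t<\tau}D_t+Cu^2T^{-3/4}\le\frac{CKu^2}{1+\beta}\le c_1 .$$
The only possible reason for stopping is thus $\tau=KT$.

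The slow block has $N_I(t)\le Cu^2/T$ in every round, so $\sum_{T\le t<KT}N_{[d-1]}(t)\le CKu^2$. Finally,
$$Z_{KT}\le CK\sum_IW_I^2N_I(KT)\le CKu^2/M_{KT}^2\le CK^{-0.8}u^2 .$$
Hence $U(T,K)\le Cu$. $\square$

### B.4. Proof of Proposition 1

**Property 1:** *there is $z>0$ such that, for all large $T$, $\mathbb P(\mathcal L\mid\mathcal F_T)\le1/2$ on $\mathcal R_T\cap\{Z_T\le z\}$.*

*Proof.* Let $q=\gamma/2$, $u_0=c_*/\sqrt K$, $T_j=K^jT$ and $U_j=U(T_j,K)$. Integrating the tail bound of Lemma 6 with $\beta=0$ gives, on $\mathcal R_{T_j}$,
$$\mathbb E\big[(U_j\wedge u_0)^q\mid\mathcal F_{T_j}\big]\le C_2\big(Z_{T_j}^{q/2}+T_j^{-1/200}\big),\qquad C_2=2\sqrt{C_*}.$$
Fix $K$ so that $C_2K^{-0.4q}\le1/2$. Define
$$\mathcal G_j=\mathcal R_{T_j}\cap\{U_0,\dots,U_{j-1}<u_0\},\qquad b_j=\mathbb E\big[(U_j\wedge u_0)^q\mathbf 1_{\mathcal G_j}\mid\mathcal F_T\big].$$
On $\mathcal G_{j+1}$ we have $Z_{T_{j+1}}^{q/2}\le K^{-0.4q}(U_j\wedge u_0)^q$. Therefore
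$$b_0\le C_2\big(z^{q/2}+T^{-1/200}\big),\qquad b_{j+1}\le b_j/2+C_2T_{j+1}^{-1/200}.$$
For small $z$ and large $T$, this gives $\sum_jb_j\le u_0^q/2$. With conditional probability at least $1/2$, we then have
$$\sum_j(U_j\wedge u_0)^q\mathbf 1_{\mathcal G_j}<u_0^q .$$

Suppose this inequality holds and every $\mathcal R_t$ holds. By induction every $\mathcal G_j$ holds, so $\sum_jU_j^2<\infty$. Hence $\sum_tN_{[d-1]}(t)<\infty$. By Lemma 2, $\Lambda_{d-1}(t)$ is bounded above, and so is $\lambda_{\min}(V_t)$. Thus $\mathcal L$ fails. $\blacksquare$

**Property 2:** *there is $p_0>0$ such that, for all large $T$, $\mathbb P(\mathcal L\mid\mathcal F_T)\le1-p_0$ on $\mathcal R_T\cap\{T\ell_T\le2d\}$.*

*Proof.* On this event, $Z_T\le TN_{[d]}(T)\le8d$. Choose $u$, then $K'$, then $\beta$, so that
$$C_*u^{-\gamma}\big((8d)^{\gamma/2}+1\big)\le\tfrac12,\qquad(K')^{-0.8}u^2\le z,\qquad u\le c_*\sqrt{(1+\beta)/K'} .$$
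By Lemma 6, the event $\mathcal E=\{U(T,K')\le u\}$ has conditional $\mathbb P_\beta$-probability at least $1/2$.

The likelihood ratio $d\mathbb P_\beta/d\mathbb P$ has conditional second moment at most $e^{K'\beta^2}$. The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal E\mid\mathcal F_T)\ge e^{-K'\beta^2}/4$.

On $\mathcal E$, either $\mathcal R_{K'T}$ fails, and then so does $\mathcal L$, or $Z_{K'T}\le z$ and Property 1 applies at time $K'T$. We may take $p_0=e^{-K'\beta^2}/8$. $\blacksquare$

By Lévy's zero-one law, $\mathbb P(\mathcal L\mid\mathcal F_T)\to1$ almost surely on $\mathcal L$. On the other hand, Lemma 1 shows that on $\mathcal L$ the hypothesis of Property 2 holds for infinitely many $T$. Hence $\mathbb P(\mathcal L)=0$. $\square$

### B.5. Completing the proof of Theorem 1

We work under $\mathbb P$ on the event $\{\theta^*\in\Theta\}$. If $S=0$, then $\lambda_{\min}(V_t)\to\infty$ and $\theta_\infty=\theta^*$ almost surely. By Proposition 1 this has probability zero. So $S\ne0$ almost surely, which means that $\sup_t\lambda_{\min}(V_t)<\infty$.

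By Lemma 1, $\Delta_t$ converges to $\Delta_\infty=h(\theta^*)-h(\theta_\infty)\ge0$. Suppose that $\Delta_\infty=0$. Every limit point of $a_t$ is then optimal for $\theta^*$, so $a_t\to a(\theta^*)$ and
$$\nabla e^{h}(\theta^*)=e^{h(\theta_\infty)}\lim_ta_t .$$
The right-hand side is $\mathcal F_\infty$-measurable.

The function $e^h$ is convex on $\mathbb R^d$ and has a positive definite Hessian on $\Theta$. Its gradient is therefore injective on $\Theta$. Given $\mathcal F_\infty$, the last equation thus confines $\theta^*$ to at most one point of $\Theta$. But the law $N(\theta_\infty,\sigma^2S)$ has no atoms when $S\ne0$.

It follows that $\Delta_\infty>0$ almost surely, and in particular $\theta_\infty\ne\theta^*$. Averaging gives $R_T/T\to\Delta_\infty$. Fubini's theorem transfers these conclusions to almost every fixed $\theta^*\in\Theta$. $\square$

## C. Proof of Theorem 2

We have $\mathbb E\Delta_t=\mathbb E|\theta^*|-\mathbb E|\theta_t|$. By Jensen's inequality this is at most $\sqrt{1+\sigma^2d/n}-1$, which proves the upper bound.

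For the lower bound we use a deterministic fact. Let $V\succ0$ and $V'=V+aa^\top$, and let $v$ be a unit eigenvector for $\lambda_{\min}(V)$. Then some unit eigenvector $v'$ for $\lambda_{\min}(V')$ satisfies
$$|a^\top v'|\,\lambda_{\max}(V')\le|a^\top v|\,\lambda_{\max}(V).\tag{12}$$
To prove this, suppose first that $a$ is a cyclic vector of $V$. It is then cyclic for every $V+\alpha aa^\top$, so the eigenvalues stay simple and all $w_i$ stay positive. Formula (3), with $G=I$, gives
$$\frac{d}{d\alpha}\log w_1=-2\sum_{j\ge2}\frac{w_j}{\lambda_j-\lambda_1}\le-\frac{2w_d}{\lambda_d}=-2\frac{d}{d\alpha}\log\lambda_d .$$
Integrating gives (12). In general, approximate $(V,a)$ by cyclic pairs that keep $v$ as the bottom eigenvector, and pass to a convergent subsequence.

On the ball, $\theta_{t+1}=(I+\xi_tV_{t+1}^{-1})\theta_t$ with $\xi_t=\sigma\sqrt{1+\ell_t}\,\zeta_t/|\theta_t|$. Choose bottom eigenvectors $v(t)$ of $V_t$ recursively by (12). Then
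$$|\theta_t^\top v(t)|\,\lambda_{\max}(V_t)\le\kappa n\,\Pi_t,\qquad\Pi_t=\prod_{s<t}\Big|1+\frac{\xi_s}{\lambda_{\min}(V_{s+1})}\Big| .$$

Stop the process when $|\theta_t-\theta_0|>1/2$. By Doob's inequality this ever happens with probability at most $4\sigma^2d/n\le1/8$. Before stopping, $\xi_t/\lambda_{\min}(V_{t+1})$ is conditionally centered normal with standard deviation at most $3\sigma/n$, which is small. Since
$$|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3,$$
the stopped process $\Pi_t^{1/2}$ is a supermartingale. By its maximal inequality, the event
$$\mathcal H_t=\{|\theta_s-\theta_0|\le1/2\text{ and }\Pi_s\le16\text{ for all }s\le t\}\in\mathcal F_t$$
has probability at least $5/8$.

Put $t_1=32\kappa dn$. On $\mathcal H_t$, the bound $\lambda_{\max}(V_s)\ge s/d$ gives $|a_s^\top v(s)|\le\min\{1,t_1/s\}$ for $s\le t$. Since $\lambda_{\min}(V_{s+1})\le\lambda_{\min}(V_s)+(a_s^\top v(s))^2$, we obtain
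$$\lambda_{\min}(V_t)\le\kappa n+1+2t_1\le3t_1 .$$

On $\mathcal H_t$ there is thus a unit vector $e\perp a_t$ with $e^\top V_t^{-1}e\ge1/(4t_1)$. If $t\le2t_1$, any unit $e\perp a_t$ works, because $V_t\preceq3t_1I$. If $t>2t_1$, take the normalized projection of $v(t)$ onto $a_t^\perp$, which satisfies $(e^\top v(t))^2\ge3/4$.

Condition on $\mathcal F_t$ and assume $\mathcal H_t$. The variable $e^\top\theta^*$ is centered normal with variance at least $\sigma^2/(4t_1)$. Hence $(e^\top\theta^*)^2\ge\sigma^2/(16t_1)$ with probability at least $0.6$. Also $|\theta^*|\le2$ with probability at least $7/8$, by Markov's inequality for $|\theta^*-\theta_t|^2$. When both hold,
$$\Delta_t=|\theta^*|-a_t^\top\theta^*\ge\frac{(e^\top\theta^*)^2}{2|\theta^*|}\ge\frac{\sigma^2}{64t_1}.$$
Taking expectations proves the lower bound. $\square$
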